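# A DIMENSION-FREE EXPONENT FOR ESTIMATING MIXTURES OF PRODUCTS FROM ANY CONVEX CLASS OF DENSITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that a density of $k$ variables is to be estimated from $n$ independent observations. Schwartz [14] remarked that the Hermite series estimate keeps its univariate rate when his univariate conditions are carried over to $k$ variables. This paper asks how much of that remark holds for univariate conditions of any kind.

Let $K$ be a convex class of densities with at least two members. No smoothness, boundedness or tail condition is imposed. Let $K^{\otimes k}$ be the smallest closed convex class containing all products $f_1(x_1)\cdots f_k(x_k)$ with $f_i\in K$. It contains all mixtures of such products, with no limit on the number of components.

Write $\alpha_k$ and $\beta_k$ for the exponents of the minimax rates over $K^{\otimes k}$ in $L_1$ distance and in Hellinger distance. Write $p$ for the exponent of the $L_1$ metric entropy of $K$. The main result is that, for every $k$,

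$$\frac1{2+2p}\le\beta_k\le\beta_1\le\frac1{2+p}\le\alpha_k\le\alpha_1\le\frac1{1+p}.\tag{1.1}$$

In particular, $\alpha_k\ge\alpha_1/(1+\alpha_1)$. Thus any polynomial rate for $K$ implies a polynomial rate for $K^{\otimes k}$ whose exponent is free of $k$. The dimension enters the risk bound only through a factor $C^k$.

The $L_1$ exponent is exactly the univariate one if $\alpha_1=\beta_1$. The same holds if $K$ is a translation invariant class on the circle with $\alpha_1>1/3$. Equality is false in general: (1.1) gives $1/\alpha_k\le 1/\alpha_1+1$, and examples show that the added constant 1 cannot be replaced by any number below $1/2$.

The main tool is a change of density which preserves the entropy exponent. A convex subset of $L_1$ with exponent $p<2$ is shown to have the same exponent in a suitably weighted $L_2$ space, where orthogonal series are available. For $2\le p<\infty$, a weighted $L_q$ space with $q>1$ takes its place.

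Section 2 contains the definitions and three lemmas, and Section 3 contains the theorems. Earlier work is discussed in Section 4.

**2. Preliminaries and notation.** Densities and integrals refer to a $\sigma$-finite measure, for instance Lebesgue measure on the line. The letters $c,c'$ denote positive absolute constants. The letter $C$ denotes a constant which may depend on the fixed parameters of a statement, but not on $k$, $n$ or $\varepsilon$.

Let $H(K,\varepsilon,d)$ be the logarithm of the least number of sets of $d$-diameter at most $\varepsilon$ which cover $K$. When $d$ is omitted, it is the $L_1$ distance. Put

$$p(K)=\inf\{p>0: H(K,\varepsilon)=O(\varepsilon^{-p})\}\in[0,\infty].$$

The $L_1$-closed convex hull of the products $f_1\otimes\cdots\otimes f_k$, $f_i\in K_i$, is written $K_1\otimes\cdots\otimes K_k$.

The Hellinger distance is $h(f,g)=\|f^{1/2}-g^{1/2}\|_2$, so that $h^2\le\|f-g\|_1\le2h$. With the infimum taken over density-valued estimates, define

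$$R_n(K,d)=\inf_{\hat f_n}\sup_{f\in K}E\,d(\hat f_n,f).$$

Then $\alpha_k=\sup\{a\ge0:R_n(K^{\otimes k})=O(n^{-a})\}$, and $\beta_k$ is defined likewise with $d=h$. Passing to the closure changes neither the entropy nor the risk.

We use the following known results.

(A) *Yatracos [19]; Le Cam and Birgé [2].* For either distance and every $\varepsilon>0$, some estimate with values in $K$ has maximum risk at most
$$c\{\varepsilon+[(1+H(K,\varepsilon,d))/n]^{1/2}\}.$$

(B) *Fano and Assouad; see [16], Chapter 2.* If $U$ is uniform on a finite set $S$ and can be guessed from $W$ with probability at least $0.9$, then the mutual information satisfies $I(U;W)\ge0.4\log|S|$.

Next, suppose that $K$ contains $F+\sum\omega_i\psi_i$ for all signs $\omega_i$, where the $\psi_i$ have disjoint supports. If $\int\psi_i^2/F\le1/n$ for each $i$, and $n\ge2$, then $R_n(K)\ge c\sum\|\psi_i\|_1$.

(C) *Maurey; see [12].* Let $1<q\le2$ and $s=q/(q-1)$. If $T$ is a finite subset of the ball of radius $\rho$ in an $L_q$ space, then
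$$H(\operatorname{conv}T,\varepsilon,L_q)\le C(\rho/\varepsilon)^s\log|T|.$$

(D) *Sudakov and Chevet; see [9], Chapter 3.* For a subset $T$ of a Hilbert space, let $w(T)=E\sup_{t\in T}|G(t)|$, where $G$ is the isonormal Gaussian process. Then
$$\sup_T\|t\|\le c\,w(T),\qquad H(T,\varepsilon,\|\cdot\|)\le c\,w(T)^2/\varepsilon^2,$$
$$w(\{t\otimes t':t\in T,\ t'\in T'\})\le c\,w(T)w(T').$$

(E) *Pisier [13], Theorem 9.1; see also [10], Lemma 2.1.* Let $T$ be a symmetric convex set in a Hilbert space, and let $e_m$ be the infimum of the radii for which $2^{m-1}$ balls cover $T$. For each $N\ge1$ there is an orthogonal projection $P$ of rank at most $N$ such that
$$w((I-P)T)\le c\sum_{m\ge c'N}m^{-1/2}(1+\log m)e_m.$$

For $D\subset L_1$ and independent random signs $\chi_i$, put

$$\tau_M(D)=\sup_{u_1,\dots,u_M\in D}E\Big\|\frac1M\sum_{i=1}^M\chi_iu_i\Big\|_1 .$$

The first lemma is the central step. It says that the parts of the functions in $D$ which rise above a suitable envelope carry only about $1/M$ of the entropy.

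LEMMA 1. *Let $D\subset L_1$ be convex and symmetric. Suppose $\tau_M(D)\le\delta$ and $H(D,\eta)\le L$, where $0<\eta\le\delta$ and $0<L<\infty$. Then there are a function $\sigma\ge0$ with $\int\sigma\le128M\delta$ and a partition of $D$ into at most*

$$\exp\{c(L/M)\log(2M\delta/\eta)\}\tag{2.1}$$

*cells, such that any $u,u'$ in one cell satisfy $\int(|u-u'|-\sigma)_+\le2600\eta$.*

PROOF. All random elements in this proof take finitely many values.

*Choice of the envelope.* Put $\lambda=L/(M\eta)$. For a random element $\xi$ of $L_1$, let

$$\Psi(\xi)=\inf_Y\{I(\xi;Y)+\lambda E\|Y-\xi\|_1\},$$

where $Y$ runs over random elements of $L_1$ jointly distributed with $\xi$. Let $\Psi_m$ be the supremum of $\Psi$ over sums of $m$ independent, symmetric, $D$-valued random elements. Then $\Psi_0=0$, and $\Psi_m$ is nondecreasing because $0\in D$.

A sum of $M$ terms lies in $MD$, which is covered by at most $e^L$ sets of diameter at most $M\eta$. Hence $\Psi_M\le2L$, and some $m<M$ satisfies $\Psi_{m+1}-\Psi_m\le2L/M$. Fix a sum $\xi$ of $m$ terms with $\Psi(\xi)\ge\Psi_m-L/M$, and set $\sigma_0(x)=32E|\xi(x)|$. Then

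$$E\|\xi\|_1\le M\delta,\qquad P\{|\xi(x)|>\sigma_0(x)\}\le1/32 .\tag{2.2}$$

*One more summand.* Let $U$ be uniform on a finite set $S\subset D$, and let $\chi$ be a random sign, with $U,\chi,\xi$ independent. Write $V=(U,\chi)$. By the definition of $\Psi_{m+1}$ there is a $Y$ for which, with $Z=Y-\chi U$,

$$I(\xi+\chi U;Y)+\lambda E\|Z-\xi\|_1\le\Psi_{m+1}+L/M\le\Psi(\xi)+4L/M.\tag{2.3}$$

Take $Y$ conditionally independent of $(\xi,V)$ given $\xi+\chi U$. The information in (2.3) then equals $I(V;Y)+I(\xi;Y\mid V)$. Since $\Psi_{m+1}+L/M\le 3L$, we also have

$$E\|Z\|_1\le M\delta+3M\eta\le4M\delta.$$

Condition on $V=v$. This leaves the law of $\xi$ unchanged. Let $t_v(x)$ be the least $t\ge0$ with $P\{|Z(x)|>t\mid v\}\le1/8$, and put $b_v=(t_v-\sigma_0)_+$. Form $Z'$ by moving $Z(x)$ toward zero by the amount $b_v(x)$ whenever $|Z(x)|\ge t_v(x)$. This event has conditional probability at least $1/8$.

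If $|\xi(x)|\le\sigma_0(x)$, the move reduces $|Z(x)-\xi(x)|$ by exactly $b_v(x)$. Otherwise it increases that quantity by at most $b_v(x)$. Since $1/8-2/32=1/16$, (2.2) gives$$E(\|Z'-\xi\|_1\mid v)\le E(\|Z-\xi\|_1\mid v)-\tfrac1{16}\int b_v .$$

Given $v$, $Z'$ is a function of $Y$, and it is a competitor in the definition of $\Psi(\xi)$. Therefore

$$\Psi(\xi)\le I(\xi;Y\mid V=v)+\lambda E(\|Z-\xi\|_1\mid v)-\tfrac\lambda{16}\int b_v .$$

Average over $v$ and compare with (2.3). The result is

$$I(V;Y)\le4L/M,\qquad E\int b_V\le64\eta.\tag{2.4}$$

*Recovery of $U$.* For odd $r$, let $Y_1,\dots,Y_r$ be conditionally independent copies of $Y$ given $V$. Let $\hat U$ be $\chi$ times their pointwise median. Since $\chi$ is independent of $U$,

$$I(U;\hat U)\le I(V;Y_1,\dots,Y_r)\le4rL/M.$$

For $t\ge t_v(x)$, put $\pi=P\{|Z(x)|>t\mid v\}$, so that $\pi\le1/8$. Then

$$P\{|\hat U(x)-U(x)|>t\mid v\}\le2^r\pi^{(r+1)/2}\le2^{(3-r)/2}\pi .$$

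Integrate over $t\ge t_v(x)$ and then over $x$. For a suitable $r\le c\log(2M\delta/\eta)$, we obtain

$$E\int(|\hat U-U|-\sigma_0)_+\le64\eta+2^{(3-r)/2}\,4M\delta\le65\eta .$$

Suppose now that distinct members of $S$ satisfy $\int(|u-u'|-2\sigma_0)_+>1300\eta$. With probability at least $0.9$, $U$ is the only $u\in S$ for which $\int(|\hat U-u|-\sigma_0)_+\le650\eta$. By (B), $\log|S|\le10rL/M$.

Take a maximal set $S$ of this kind. Assign each $u\in D$ to some $u'\in S$ with $\int(|u-u'|-2\sigma_0)_+\le1300\eta$. The lemma follows with $\sigma=4\sigma_0$. ∎

LEMMA 2. *Suppose $\tau_M(D)\le\delta$, $\sigma\ge0$, $\int\sigma\le128M\delta$, and $\int(|u|-\sigma)_+\le\eta'$ for all $u\in D$. Then, for every positive integer $\Lambda$,*

$$\tau_{\Lambda M}(D)\le130\,\delta\Lambda^{-1/2}+\eta'.$$

PROOF. Given $u_1,\dots,u_{\Lambda M}\in D$, let $v_i$ be $u_i$ truncated at $\pm\sigma$. The remainders contribute at most $\eta'$.

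Draw indices $i_1,\dots,i_M$ independently and uniformly, and put $W=\sum_lv_{i_l}^2$. At each point, $EW=\Lambda^{-1}\sum_iv_i^2$ and $\operatorname{Var}W\le\sigma^2EW$. Where $EW>0$, it follows that

$$(EW)^{1/2}-EW^{1/2}\le E|W-EW|/(EW)^{1/2}\le\sigma.$$

Khintchine's inequality and $|v_i|\le|u_i|$ give $\int W^{1/2}\le2M\delta$. Hence

$$E\Big\|\sum_i\chi_iv_i\Big\|_1\le\int\Big(\sum_iv_i^2\Big)^{1/2}\le130\Lambda^{1/2}M\delta .$$

Divide by $\Lambda M$. ∎

The last lemma passes from a rate of convergence to an entropy bound. Convexity replaces the usual assumption of bounded likelihood ratios.

LEMMA 3. *Let $K$ be a convex class of densities, and let $d$ be either distance. Suppose $R_n(K,d)\le Bn^{-a}$ for all $n$, where $a>0$. If $K_0\subset K$ has squared Hellinger diameter at most $\Delta\in(0,2]$, then*

$$H(K_0,\varepsilon,d)\le C\varepsilon^{-1/a}\Delta\log(4/\Delta),\qquad0<\varepsilon\le1,$$

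*where $C$ depends only on $B$ and $a$.*

PROOF. For either distance, $R_n(K)\le2Bn^{-a}$. Let $F$ be uniform on a finite set $S\subset K_0$, and put $\bar f=EF$. We first show that

$$E\int(F-n\bar f)_+\le2R_n(K).\tag{2.5}$$

Take independent copies $F_1,\dots,F_{2n}$ of $F$. Their average belongs to $K$. Draw $n$ observations from this average, each time first choosing a component at random. Given these choices, fix a set $J$ of $n$ unused components. The sum $W=(2n)^{-1}\sum_{i\in J}F_i$ is independent of the data and of the other components.

For every fixed $g$, we have $E\|W-g\|_1\ge\frac12E\|W-EW\|_1$. Any estimate therefore has average risk at least

$$\tfrac12E\|W-EW\|_1=\frac1{2n}E\int\Big(\sum_{i\in J}F_i-n\bar f\Big)_+\ge\tfrac12E\int(F-n\bar f)_+ .$$

The last step uses the superadditivity of $y\mapsto(y-y_0)_+$ on $[0,\infty)$ when $y_0\ge0$. This proves (2.5).

The function $\phi(y)=y\log y-y+1$ is at most $(1-y)^2$. For $y\ge1$ it equals $\int_1^\infty(y-t)_+\,dt/t$. Consequently, for $T\ge2$ and $y\ge 0$,

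$$\phi(y)\le c(\log T)(y^{1/2}-1)^2+\int_T^\infty(y-t)_+\,dt/t .$$

Substitute $y=F/\bar f$ and integrate against $\bar f$. Convexity gives $h^2(F,\bar f)\le\Delta$. By (2.5), one observation $X$ from $F$ satisfies

$$I(F;X)\le c\Delta\log T+CT^{-a}.$$

With $T=\lceil(4/\Delta)^{1/a}\rceil$, this is at most $C\Delta\log(4/\Delta)$.

Finally, suppose that the members of $S$ are more than $\varepsilon/2$ apart in $d$. For some $n\le C\varepsilon^{-1/a}$, there is an estimate with risk below $\varepsilon/40$. It identifies $F$ with probability at least $0.9$, so $0.4\log|S|\le nI(F;X)$ by (B). A maximal $S$ gives the required covering. ∎

**3. Change of density and rates of convergence.** For a positive probability density $\nu$ and $q>1$, write

$$\|u\|_{q,\nu}=\Big(\int|u/\nu|^q\,\nu\Big)^{1/q}.$$

This norm dominates the $L_1$ norm. It is multiplicative on product functions when $\nu$ is a product density.

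THEOREM 1. *Let $K$ be a convex subset of the unit ball of $L_1$ with $H(K,\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $A,p>0$. Let $s\ge2$, $s>p$ and $q=s/(s-1)$. Then there is a positive probability density $\nu$ such that $\sup_K\|f\|_{q,\nu}\le C$ and*

$$H(K,\varepsilon,\|\cdot\|_{q,\nu})\le C\varepsilon^{-p}\log^2(2/\varepsilon),\qquad0<\varepsilon\le1.$$

*The constant $C$ depends only on $A$, $p$ and $s$.*

PROOF. Fix $t\in(p,s)$. Choose $0<\theta<\min(1/2,1/t)$ such that

$$(1-\theta)(q-1)<1/t.\tag{3.1}$$

This is possible because (3.1) says that $(1-\theta)t<s-1$, which holds strictly at $\theta=\min(1/2,1/t)$. Take an integer $\Lambda\ge2$ with $130\Lambda^{-1/2}\le\Lambda^{-\theta}/2$.

We first treat a single scale $r\in(0,1]$. For $j\ge0$, put

$$M_j=\Lambda^j,\qquad\eta_j=rM_j^{-1/t},\qquad\delta_j=5200\Lambda^\theta rM_j^{-\theta}.$$

Start with $D_0=\{u\in K-K:\|u\|_1\le r\}$, for which $\tau_1(D_0)\le\delta_0$. Suppose $D_j\subset K-K$ is convex and symmetric, with $\tau_{M_j}(D_j)\le\delta_j$. Apply Lemma 1 with $\eta=\eta_j$ and $L=2A(\eta_j/2)^{-p}$. Call the resulting envelope $\sigma_j$, and set

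$$D_{j+1}=\Big\{u\in D_j:\int(|u|-\sigma_j)_+\le2600\eta_j\Big\}.$$

This set is convex and symmetric. By Lemma 2,

$$\tau_{M_{j+1}}(D_{j+1})\le130\delta_j\Lambda^{-1/2}+2600\eta_j\le\delta_{j+1},$$

so the construction continues for all $j$.

Partition $K$ into at most $\exp(Ar^{-p})$ cells $Q$ with $Q-Q\subset D_0$. If $Q-Q\subset D_j$, then a translate of $Q$ lies in $D_j$. Lemma 1 therefore cuts $Q$ into cells whose differences lie in $D_{j+1}$. By (2.1), the logarithm of their number is at most

$$Cr^{-p}(j+1)M_j^{p/t-1}.$$

These bounds are summable. Once they fall below $\log2$, no further cutting occurs. We thus obtain at most $\exp(Cr^{-p})$ cells, all of whose differences lie in $\bigcap_jD_j$.

Put $b_j=256(j+1)^2M_j\delta_j$, which increases to infinity. Since $\sum_j\int\sigma_j/b_j<1$, there is a positive probability density $\nu_r$ with $\sigma_j\le b_j\nu_r$ for all $j$. For $z\ge0$,

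$$z^q\le(2b_0)^{q-1}z+2\sum_{j\ge0}(2b_{j+1})^{q-1}(z-b_j)_+ .$$

Take $z=|u|/\nu_r$ with $u\in\bigcap_jD_j$, and integrate against $\nu_r$. By (3.1),

$$\|u\|_{q,\nu_r}^q\le Cr^q\Big\{1+\sum_j(j+2)^2M_j^{(1-\theta)(q-1)-1/t}\Big\}\le Cr^q .$$

To combine the scales, fix $f_0\in K$ and choose a probability density

$$\nu\ge\tfrac14|f_0|+\tfrac14\sum_{m\ge0}(m+1)^{-2}\nu_{2^{-m}} .$$

In the norm $\|\cdot\|_{q,\nu}$, the set $K$ is covered by $\exp(C2^{mp})$ sets of diameter at most $C(m+1)^{2/s}2^{-m}$.

The case $m=0$ also bounds the diameter of $K$. Indeed, $K$ is convex, and a segment covered by $N$ sets of diameter at most $C$ has length at most $NC$. Since $\|f_0\|_{q,\nu}\le4$, the set $K$ is bounded. The entropy estimate follows because $2p/s<2$. ∎

THEOREM 2. *Suppose $K_1,\dots,K_k$ satisfy the hypotheses on $K$ in Theorem 1, with common $A$ and $p$. For every $s>p$ there is a $C=C(A,p,s)$ such that*

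$$H(K_1\otimes\cdots\otimes K_k,\varepsilon)\le C^k\varepsilon^{-s},\qquad0<\varepsilon\le1.$$

*In particular, $p(K^{\otimes k})=p(K)$ for every convex class of densities $K$.*

PROOF. Fix $t\in(p,s)$. For $\mathbf j=(j_1,\dots,j_k)$ with $j_i\ge0$, write $|\mathbf j|=\sum j_i$. We shall use the identity

$$\sum_{\mathbf j}2^{-\gamma|\mathbf j|}=(1-2^{-\gamma})^{-k},\qquad\gamma>0.\tag{3.2}$$

Each $f\in K_i$ will be expanded as $\sum_{j\ge0}\Delta_j$, with $\Delta_j$ in a set $T_{ij}$ not depending on $f$. The series will converge absolutely in a norm supplied by Theorem 1. Let $T_{\mathbf j}$ be the set of products of members of $T_{1j_1},\dots,T_{kj_k}$. The convex hull of the products then lies in $\sum_{\mathbf j}\operatorname{conv}T_{\mathbf j}$. It suffices to cover this sum in the weighted norm belonging to the product density.

*The case $s\ge2$.* Apply Theorem 1 with $q=s/(s-1)$, and take differences of successive approximations from $2^{-j}$-nets. The members of $T_{ij}$ have norm at most $C2^{-j}$, and $\log|T_{ij}|\le C2^{jt}$. Hence the members of $T_{\mathbf j}$ have norm at most $C^k2^{-|\mathbf j|}$, and $\log|T_{\mathbf j}|\le Ck2^{t|\mathbf j|}$.

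Choose $\gamma>0$ with $\gamma s<s-t$. Cover $\operatorname{conv}T_{\mathbf j}$ by sets of diameter at most $\varepsilon(1-2^{-\gamma})^k2^{-\gamma|\mathbf j|}$. These diameters sum to $\varepsilon$. By (C) and (3.2), the entropies sum to at most

$$C^k\varepsilon^{-s}\sum_{\mathbf j}2^{-(s-\gamma s-t)|\mathbf j|}\le C^k\varepsilon^{-s}.$$

*The case $s<2$.* Apply Theorem 1 with $q=2$, and put $\theta=1/t-1/2>0$. Apply (E) to the symmetric convex hull of $K_i$. The logarithmic factors are absorbed because $t>p$. We obtain orthogonal projections $P_{ij}$ of rank at most $2^j$ with

$$w((I-P_{ij})K_i)\le C2^{-j\theta}.\tag{3.3}$$

Set $P_{i,-1}=0$ and $T_{ij}=(P_{ij}-P_{i,j-1})K_i$. This set spans at most $2^{j+1}$ dimensions, and $w(T_{ij})\le C2^{-j\theta}$. Thus $T_{\mathbf j}$ spans at most $2^{k+|\mathbf j|}$ dimensions and, by (D),

$$w(\operatorname{conv}T_{\mathbf j})\le C^k2^{-\theta|\mathbf j|}.$$

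Choose $0<\gamma<\theta$ with $t(1+2\gamma)<s$. By (3.2), the sum of the terms with $2^{|\mathbf j|}\le\varepsilon^{-t}$ has radius at most $C^k$ and dimension at most $C^k\varepsilon^{-t(1+\gamma)}$. The usual volume bound gives it entropy at most $C^k\varepsilon^{-s}$ at diameter $\varepsilon/2$.

The sum of the remaining terms has $w\le C^k\varepsilon^{t(\theta-\gamma)}$. By (D), its entropy at diameter $\varepsilon/2$ is at most

$$C^k\varepsilon^{2t(\theta-\gamma)-2}=C^k\varepsilon^{-t(1+2\gamma)}.$$

This proves the bound. The last assertion follows because $K^{\otimes k}$ contains an isometric copy of $K$. ∎

THEOREM 3. (i) *Let $K_1,\dots,K_k$ be convex classes of densities with $R_n(K_i)\le Bn^{-a}$ for all $n$, where $0<a\le1/2$. For every $b<a/(1+a)$ there is a $C=C(B,a,b)$ such that*

$$R_n(K_1\otimes\cdots\otimes K_k)\le C^kn^{-b}\quad\text{for all }n.$$

(ii) *If $K$ is a convex class of densities with at least two members, then (1.1) holds for every $k$, with $p=p(K)$.*

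PROOF. (i) A set of $L_1$ diameter at most $2\varepsilon$ has squared Hellinger diameter at most $2\varepsilon$. Use Lemma 3 to halve the diameter repeatedly, and sum the resulting geometric series. This gives

$$H(K_i,\varepsilon)\le C\varepsilon^{1-1/a}\log(2/\varepsilon).\tag{3.4}$$

Theorem 2 therefore applies for every $s>1/a-1$. Taking $\varepsilon=n^{-1/(2+s)}$ in (A) proves the assertion.

(ii) Points at distance of order $n^{-1/2}$ from the midpoint of a segment in $K$ show, by (B), that $\alpha_1\le1/2$. Also $\beta_1\le\alpha_1$. Applying (3.4) with $0<a<\alpha_1$ gives $\alpha_1\le1/(1+p)$.

For $0<a<\beta_1$, the same halving argument in Hellinger distance gives

$$H(K,\varepsilon,h)\le C\varepsilon^{2-1/a}\log(2/\varepsilon).$$

Since $\|f-g\|_1\le2h$, it follows that $\beta_1\le1/(2+p)$.

Theorem 2 and (A) give $\alpha_k\ge1/(2+p)$. They also give $\beta_k\ge1/(2+2p)$, because $H(\cdot,\varepsilon,h)\le H(\cdot,\varepsilon^2)$.

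Finally, a $k$-variate estimate yields a univariate one. Simulate $k-1$ further coordinates from a fixed member of $K$, and take the first marginal of the estimate. Marginalization increases neither distance, so $\alpha_k\le\alpha_1$ and $\beta_k\le\beta_1$. ∎

COMMENT. Suppose that $\alpha_1>1/3$. Then $p<2$ by (1.1), so (3.3) applies to $K$. Orthonormalize the ranges of the projections in turn. For each $0<r<2/p-1$, this gives a density $\nu$ and an orthonormal system $\varphi_j$ in $L_2(\nu)$ such that every $f\in K$ satisfies

$$f=\nu\sum_j a_j\varphi_j,\qquad a_j=\int\varphi_jf,\qquad\sum_j j^ra_j^2\le C.$$

Polynomial decay of the coefficients, on which the rates in [14] rest, thus holds in some weighted orthogonal system for every convex class with $\alpha_1>1/3$.

We next give conditions under which the exponent is unchanged.

THEOREM 4. *Let $K$ be a convex class of densities with at least two members. Then $\alpha_k=\alpha_1=1/(2+p)$ for all $k$ under either of the following conditions:*

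(i) $\alpha_1=\beta_1$;

(ii) *$K$ is a translation invariant class on the circle and $\alpha_1>1/3$.*

PROOF. Case (i) follows from (1.1). In case (ii) we have $p<2$, and must show that $\alpha_1\le1/(2+p)$. Since $\alpha_1\le1/2$, we may assume $p>0$. Take the circle to have length one and $K$ to be closed. Averaging over translations shows that $1\in K$.

Theorem 1 supplies a density $\nu$ for which $K$ is bounded and has entropy exponent at most $p$ in $\|\cdot\|_{2,\nu}$. The set $Q=\{\nu\le2\}$ has measure at least $1/2$, and $\int_Qu^2\le2\|u\|_{2,\nu}^2$. By invariance, $K$ satisfies the same bounds in $L_2(Q+y)$ for every $y$. Averaging over $y$ shows that $K$ is bounded in $L_2$.

By a random choice, some $O(\log(1/\varepsilon))$ translates of $Q$ cover all but a set of measure $\varepsilon^4$. Every $f\in K$ has mass at most $C\varepsilon^2$ on that set. For members $f,g$ of the subclass $K'=(K+1)/2$,

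$$(f^{1/2}-g^{1/2})^2\le\min\{|f-g|,(f-g)^2\}.$$

Intersecting the coverings for these translates shows that $K'$ has Hellinger entropy exponent at most $p$. Its $L_1$ entropy exponent equals $p$.

Let $0<a<\alpha_1$ and $0<\gamma<1$. Cut $K'$ into sets of Hellinger diameter at most $\varepsilon^{1-\gamma}$, and apply Lemma 3 to each. This gives

$$p\le\max\{(1-\gamma)p,\ 1/a-2+2\gamma\}.$$

Since $p>0$, the second entry is at least $p$. Let $\gamma\to0$ and $a\to\alpha_1$. ∎

Equality can fail. In the next example, a region of small probability carries accurate information about the rest of the density. Dependence between two coordinates can cancel that information.

THEOREM 5. *For every integer $\kappa\ge7$ there is a convex class of densities on the line such that*

$$\frac1{\alpha_1}\le\kappa,\qquad\frac1{\alpha_2}\ge\kappa+\frac{\kappa-6}{2\kappa-7}.$$

PROOF. *Construction.* For $l\ge1$, put

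$$\rho=2^{-l},\qquad M=3\cdot4^l,\qquad\zeta=\rho^{\kappa-4},\qquad N=\zeta^{1-\kappa}.$$

We use Kashin's theorem ([13], Chapter 6). It says that a random subspace of $\mathbb R^M$ of dimension $2M/3$ satisfies $|v|_2\le cM^{-1/2}|v|_1$ throughout, with probability greater than $1/2$. Hence there is an orthogonal decomposition $\mathbb R^M=E_0\oplus E_1\oplus E_2$, with equal dimensions, such that this inequality holds on both $E_1^\perp$ and $E_2^\perp$.

Let $P_i$ be the projection onto $E_i$. Applying the inequality to $v-P_bv$ gives

$$|v|_2\le c(|P_bv|_2+\rho|v|_1),\qquad v\in\mathbb R^M,\quad b=1,2.\tag{3.5}$$

Equip $E_i$ with its standard Gaussian measure, and define on it

$$g_i(t,v)(\xi)=\{t(1+|\xi|_\infty)+\langle v,\xi\rangle\}/Z_i,\qquad Z_i=1+E|\xi|_\infty\le Cl^{1/2}.$$

This function has integral $t$, and is nonnegative when $|v|_1\le t$. By considering its even and odd parts, we find for all $(t,v)$ that

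$$cZ_i^{-1}(|t|+|P_iv|_2)\le\|g_i(t,v)\|_1\le|t|+|v|_2.\tag{3.6}$$

Let $\Theta$ consist of the arrays $\theta=(t_a,v_a)_{a\le N}$ with $|v_a|_1\le t_a$ and $\sum t_a=1$. It has $2NM$ vertices, each having $t_a=1$ and $v_a=\pm\mathbf e_m$ for some $a$ and $m$. Let $\bar\theta$ be the array with $t_a=1/N$ and $v_a=0$.

Let $G_i(\theta)$ be the density on $N$ disjoint copies of $E_i$ which equals $g_i(t_a,v_a)$ on copy $a$. From (3.5) and (3.6),

$$\|G_0(\theta)-G_0(\theta')\|_1\le Cl^{1/2}\|G_b(\theta)-G_b(\theta')\|_1+C\rho,\qquad b=1,2.\tag{3.7}$$

Approximate $\theta$ by the average of $r$ independent random vertices, each with mean $\theta$. By (3.6), the expected $L_1$ error in $G_i$ is at most $2\sum_a(t_a/r)^{1/2}\le2(N/r)^{1/2}$. Therefore

$$H(G_i(\Theta),\eta)\le ClN\eta^{-2},\qquad0<\eta\le1.\tag{3.8}$$

The sample space is a disjoint union of blocks $(l,b)$, with $l\ge1$ and $b=1,2$. Each block has its own parameter $\theta$ and two parts:

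- a main part, carrying $w_l\{G_0(\bar\theta)+\zeta G_0(\theta)\}$;
- a side part, carrying $w_l\zeta G_b(\theta)$.

Here $w_l$ is a constant multiple of $l^{-2}$, chosen to make the total mass one. Let $K$ be the class obtained by letting all the parameters vary freely. It is convex. A measure-preserving isomorphism transfers it to the real line.

*The univariate rate.* Put $\delta=n^{-1/\kappa}$. The blocks with $\zeta\le\delta$ contribute total error at most $C\delta$, whatever parameters are used for them. There are $O(\log n)$ other blocks. Fix one of these, and put $\eta=\delta/\zeta<1$. Write $\lesssim$ for inequality up to a constant times a power of $\log n$.

Apply (A) to the observations falling in one part, conditionally on their number. If that part has mass $m_0$, then by (3.8) the density on it can be estimated with expected error

$$\lesssim\delta+(m_0N\eta^{-2}/n)^{1/2}=\delta+\delta(m_0\eta^{\kappa-4}/\zeta)^{1/2}.$$

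For the side part, $m_0\le\zeta$, so this is $\lesssim\delta$. For the main part it is $\lesssim\delta$ provided $\eta\le\rho$.

If $\eta>\rho$, estimate the main part by using the parameter fitted to the side part. By (3.7), the error is $\lesssim\delta+\zeta\rho\le2\delta$. Thus $\alpha_1\ge1/\kappa$.

*The bivariate rate.* Fix $l$ and an $N\times N$ matrix $\omega$ of signs. Choose $a,a'\le N$, $m\le M$ and a sign $\chi$, independently and uniformly. Form two members of $K$ as follows:

- in block $(l,1)$, the first uses the vertex with $t_a=1$ and $v_a=\chi\mathbf e_m$;
- in block $(l,2)$, the second uses the vertex with $t_{a'}=1$ and $v_{a'}=\chi\omega_{aa'}\mathbf e_m$.

All their other parameters equal $\bar\theta$. The expectation of their product belongs to $K^{\otimes2}$. The terms linear in $\chi$ cancel, so this expectation is

$$\bar f\otimes\bar f+\sum_{a,a'}\omega_{aa'}\psi_{aa'},$$

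where $\bar f$ is the density with all parameters equal to $\bar\theta$. The function $\psi_{aa'}$ is supported on copies $a$ and $a'$ in the two chosen blocks, where

$$\psi_{aa'}(\xi,\xi')=\frac{w_l^2\zeta^2\langle\xi,\xi'\rangle}{N^2MZ_iZ_{i'}},\qquad\xi\in E_i,\quad\xi'\in E_{i'}.$$

Here $i\in\{0,1\}$ and $i'\in\{0,2\}$. By orthogonality, $\psi_{aa'}$ vanishes unless $i=i'=0$. On that set, $\bar f\otimes\bar f\ge w_l^2N^{-2}Z_0^{-2}$. Also $E\langle\xi,\xi'\rangle^2=M/3$ and $E|\langle\xi,\xi'\rangle|\ge cM^{1/2}$. Hence

$$\int\frac{\psi_{aa'}^2}{\bar f\otimes\bar f}\le\frac{\zeta^4\rho^2}{N^2},\qquad\sum_{a,a'}\|\psi_{aa'}\|_1\ge C^{-1}l^{-5}\zeta^2\rho .$$

By (B), at the sample size

$$n=N^2\zeta^{-4}\rho^{-2}=2^{l(2\kappa^2-6\kappa-6)},$$

we have $R_n(K^{\otimes2})\ge C^{-1}l^{-5}2^{-l(2\kappa-7)}$. Letting $l\to\infty$ gives

$$\frac1{\alpha_2}\ge\frac{2\kappa^2-6\kappa-6}{2\kappa-7}=\kappa+\frac{\kappa-6}{2\kappa-7}.\qquad∎$$

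**4. Discussion.** Schwartz [14] used square error criteria and conditions on a specified differential operator. An arbitrary class need not consist of square integrable densities, which is why $L_1$ and Hellinger distances are used here. If $K$ is defined by a bound on the $L_1$ or $L_2$ norm of such an operator, the members of $K^{\otimes k}$ obey the corresponding bound on the product operator. The class $K^{\otimes k}$ can be smaller than the class defined by that bound, but it makes sense for every $K$.

Theorem 3 applies, for example, to an arbitrary memoryless channel. If the set of output densities for one use can be estimated at a polynomial rate, then so can the joint output density for $k$ uses, with an exponent free of $k$. The inputs may be dependent in any way.

Rates close to the univariate one were previously known for particular families. Hyperbolic cross methods treat classes of mixed smoothness [5], and the truncation by $|\mathbf j|$ in Theorem 2 comes from that theory. Blei, Gao and Li [3] studied the entropy of multivariate distribution functions. Kim, Kur and Guntuboyina [7] proved the cube-root Hellinger rate, up to logarithms, for multivariate scale mixtures of uniform densities. Their assumptions include compact support, an upper bound and a lower-bound condition on the density.

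Another line of work limits the number of components. Vandermeulen and Ledent [17] treat finite mixtures of products with Lipschitz factors. Ashtiani, Ben-David and Mehrabian [1] allow a general base class, with a sample size that grows with the number of components. Theorem 3 restricts neither the form of the convex base class nor the number of components.

The use of entropy and Fano's inequality to determine rates follows Birgé [2] and Yang and Barron [18]. Shrotriya and Neykov [15] obtain exact square error rates for convex classes of bounded densities having a member bounded below. In $L_1$, entropy alone does not determine the exponent, as (1.1) and Theorem 5 together show.

Change of density from $L_1$ to $L_q$ is the subject of the Maurey–Nikishin factorization theory [11]. That theory gives boundedness in the stronger norm; the point of Theorem 1 is that the entropy exponent is kept as well. The closest precedent I know is the work of Bourgain, Lindenstrauss and Milman [4], who obtain covering estimates for unit balls of finite-dimensional subspaces of $L_1$ after a change of density. Lemma 1 plays a similar role for arbitrary symmetric convex sets.

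Looking for a small increment in the entropy of a sum of independent terms, as in Lemma 1, is a familiar device; compare [6]. Tensor stability of related operator ideals was studied by König [8].

The estimates used here are the general ones in (A). They depend on the class, and no claim of efficient computation is made. The factor $C^k$ cannot in general be made subexponential. If $K$ contains two densities with disjoint supports, then $K^{\otimes k}$ contains a copy of all distributions on $2^k$ points.

Two questions remain open. The least $c_*$ for which $1/\alpha_k\le1/\alpha_1+c_*$ always holds has been located only in $[1/2,1]$. The examples in Theorem 5 also have slow rates, and I do not know whether $\alpha_k=\alpha_1$ for every convex class whose univariate rate is sufficiently fast.
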